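\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,pifont}
\usepackage[shortlabels]{enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newdefinition{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bK}{\mathbb{K}}
\newcommand{\xmark}{\ding{55}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\re}{Re}

\begin{document}
\begin{frontmatter}
\title{On the symmetric matrices whose Jordan-Kronecker products always interlace}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In response to conjectures of Tun\c{c}el and Wolkowicz, Kalantarova and Tun\c{c}el showed that the odd spectrum of $A\otimes B+B\otimes A$ interlaces the even spectrum when $B$ has rank at most two or order at most three, and gave counterexamples for all larger ranks and orders. We ask which real symmetric matrices $B$ have this property with \emph{every} symmetric $A$, and we answer the question completely. There are three families: the matrices that differ from a multiple of the identity by rank at most two, the matrices whose nonzero eigenvalues are all equal with at most one exception, and the matrices whose nonzero eigenvalues are $b,b,c,c$. The first family contains both of the known cases, and the first two contain matrices of every rank. For every $B$ outside these families, we construct an $A$ such that all eigenvectors of the largest eigenvalue are skew-symmetric.
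\end{abstract}
\end{frontmatter}

\section{Introduction}

A symmetric matrix that commutes with an involution has two spectra, one on each eigenspace of the involution. For sums of Kronecker products, the relative position of the two spectra decides whether the norm of a linear matrix operator can be computed on symmetric matrices alone. This work concerns the operator $X\mapsto AXB+BXA$. We fix the factor $B$, let $A$ vary, and determine when the two spectra are forced to interlace.

We use the following notation. The spaces of real symmetric and skew-symmetric matrices of order $n$ are $\bS^n$ and $\bK^n$. We write $\|\cdot\|$ for the Frobenius norm, $e_i$ for the standard basis vectors, and $\vect(X)$ for the vector of stacked columns of $X$. The commutation matrix $T$ is given by $T\vect(X)=\vect(X^\top)$. The vector $\vect(X)$ is called symmetric or skew-symmetric when $X$ is. Eigenvalues are always counted with multiplicity.

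\begin{definition}[Jordan-Kronecker product \cite{KT}]
For $A,B\in\bS^n$, the \emph{Jordan-Kronecker product} is
\[
C:=A\otimes B+B\otimes A .
\]
It commutes with $T$. Its eigenvalues $\lambda_1\ge\dots\ge\lambda_{n(n+1)/2}$ on the symmetric vectors are called \emph{even}, and its eigenvalues $\beta_1\ge\dots\ge\beta_{n(n-1)/2}$ on the skew-symmetric vectors are called \emph{odd}.
\end{definition}

The paper is organized as follows. In Section 2 we discuss earlier work and state the classification, which is summarized in Table~\ref{tab}. Section 2.1 proves interlacing for three families of matrices and gives an application to Lyapunov operators. Section 2.2 constructs a counterexample for every remaining $B$, with one elementary verification placed in the appendix. Section 3 contains concluding remarks.

\section{Main Results}

We consider two of the properties defined in \cite{KT}.

\begin{definition}
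The matrices $A,B\in\bS^n$ have the \emph{interlacing property} if
\[
\lambda_i\ge\beta_i\ge\lambda_{i+n}\qquad\text{for all } i\in\{1,\dots,n(n-1)/2\}.
\]
They have the \emph{weak interlacing property} if every odd eigenvalue lies between the smallest and the largest even eigenvalue.
\end{definition}

Tun\c{c}el and Wolkowicz \cite{TW} treated commuting matrices and conjectured that interlacing always holds. Kalantarova and Tun\c{c}el \cite{KT} obtained the interlacing property when $\min\{\rank A,\rank B\}\le2$ and when $n\le3$. They also found a pair of order four and rank three without the weak interlacing property, and extended it to larger ranks and orders by perturbation and direct sums. Their positive results are therefore the best possible in terms of rank and order. This leaves open what happens for a given matrix $B$, such as a projector or a reflection.

A related line of work concerns the Lyapunov operator $X\mapsto MX+XM^\top$. The assertion that its norm is attained at a symmetric matrix goes back to Byers and Nash \cite{BN}. It is true for $n\le5$ \cite{CT15} and for nonnegative, nonpositive and tridiagonal $M$ \cite{FLYL}, and Kressner and Vandereycken \cite{KV} recently disproved it for every $n\ge7$. For generalized Lyapunov operators it holds for $n\le3$ and fails for $n=4$ \cite{CT16}.

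These results are sufficient conditions and individual counterexamples. Our main theorem is a necessary and sufficient condition on $B$.

\begin{thm}\label{main}
Let $n\ge2$ and $B\in\bS^n$. The following are equivalent.
\begin{enumerate}[(a)]
\item $A,B$ have the interlacing property for every $A\in\bS^n$.
\item $A,B$ have the weak interlacing property for every $A\in\bS^n$.
\item $B$ is of at least one of the following types:
\begin{enumerate}[(I)]
\item $\rank(B-bI)\le2$ for some $b\in\R$;
\item the nonzero eigenvalues of $B$ are all equal, with at most one exception;
\item $B$ has rank four and its nonzero eigenvalues are $b,b,c,c$.
\end{enumerate}
\item The spectrum of $B$ contains none of the lists
\[
(a,b,c,d),\qquad(a,a,b,b,c),\qquad(a,a,a,b,b,b),\qquad(a,a,a,b,b,0).
\]
Here different letters denote different numbers, and the letters in the last three lists are nonzero.
\end{enumerate}
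\end{thm}

Type (I) includes all matrices of rank at most two and all matrices of order at most three, so the two positive results of \cite{KT} for symmetric matrices are instances of one statement. Type (II) includes all orthogonal projectors. For $n=4$, the theorem says that (a) holds exactly when $B$ has a repeated eigenvalue.

\begin{table}[ht]
\centering\small
\begin{tabular}{l||l}
\hline
$B\in\bS^n$ & \textbf{(Weak) interlacing for all $A$}\\
\hline\hline
$\rank B\le2$, or $n\le3$ & $\checkmark$ \ \cite{KT}\\ \hline
$\rank(B-bI)\le2$ & $\checkmark$ \ Cor.~\ref{typeI}\\ \hline
nonzero eigenvalues $b,\dots,b,c$ & $\checkmark$ \ Prop.~\ref{typeII}\\ \hline
nonzero eigenvalues $b,b,c,c$ & $\checkmark$ \ Prop.~\ref{typeIII}\\ \hline
at least four distinct eigenvalues & \xmark \ \ Lem.~\ref{extend}, Prop.~\ref{four}\\ \hline
all remaining $B$ & \xmark \ \ Lem.~\ref{extend}, Prop.~\ref{small}\\ \hline
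\end{tabular}
\caption{The classification}\label{tab}
\end{table}

The rank-two theorem of \cite{KT} is proved by embedding the odd part of $C$ as a principal submatrix of the even part. We compare inertias instead. Our tools are classical: the additivity of inertia under Schur complements \cite{Hay}, the positivity of Cauchy matrices, and the mod $2$ method for real multilinear equations that goes back to Behrend, Stiefel and Hopf (see \cite{Hopf,MS}). The counterexamples come from second-order perturbation of a multiple eigenvalue, a device familiar from the computation of exchange energies in physics \cite{And}.

\begin{remark}\label{wlog}
The even and odd spectra do not change under a simultaneous orthogonal similarity of $A$ and $B$, or under $(A,B)\mapsto(sA,B/s)$ with $s\ne0$. So we may take $B$ diagonal and multiply it by any nonzero number.
\end{remark}

Throughout, $\sigma\in\{+1,-1\}$. A \emph{pair of forms} $f=(f_+,f_-)$ consists of one real quadratic form for each value of $\sigma$. It is \emph{nonsingular} if both forms are. Writing $\pi$ for the number of positive eigenvalues, we put
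\[
\xi(f):=\pi(f_+)-\pi(f_-).
\]
This integer is locally constant on nonsingular pairs. A symmetric matrix $\Phi$ that commutes with $T$ defines the pair
\[
\Phi(U):=\vect(U)^\top\Phi\vect(U),\qquad U^\top=\sigma U .
\]
In particular, $\frac12C-tI$ defines the pair
\[
q_t(U):=\tr(U^\top AUB)-t\|U\|^2,\qquad U^\top=\sigma U .
\]

\subsection{Cases where interlacing holds for every $A$}

We begin by restating interlacing in terms of $\xi$.

\begin{lemma}\label{count}
Fix $B\in\bS^n$. Suppose that for each $A\in\bS^n$ we have $\xi(q_t)\ge0$ for all but finitely many $t$. Then $A,B$ have the interlacing property for every $A\in\bS^n$.
\end{lemma}
\begin{proof}
If $\lambda_i<\beta_i$, then $\xi(q_t)<0$ whenever $\lambda_i<2t<\beta_i$. Hence $\lambda_i\ge\beta_i$ for all $i$. The same inequalities for $-A$ give $\beta_i\ge\lambda_{i+n}$ for all $i$.
\end{proof}

For invertible $S$, congruence by $S\otimes S$ preserves $\xi$. For invertible $F\in\bS^n$, which we may diagonalize, and for nonsingular $\Phi$ of order $n^2$, we have
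\begin{equation}\label{basic}
\xi(F\otimes F)=n,\qquad \xi(-F\otimes F)=0,\qquad \xi(-\Phi)=n-\xi(\Phi).
\end{equation}
We also need the following inequality. If the finite family $(h_i,u_i)\in\mathbb C^2$ is closed under conjugation and $\re h_i<0$ for all $i$, then
\begin{equation}\label{cauchy}
\sum_{i,j}\frac{u_iu_j}{h_i+h_j}=-\int_0^\infty\Big(\sum_iu_ie^{h_is}\Big)^2ds\le0 .
\end{equation}

Type (I) will be reduced to the next lemma, which concerns matrices of order two.

\begin{lemma}\label{two}
Let $G$ be a real linear combination of matrices $F\otimes F$ with $F\in\bS^2$, and define $\Gamma(U):=\tr(G\,(U\otimes U))$ for $U\in\bS^2$.
\begin{enumerate}[(i)]
\item If $\Gamma$ is not positive definite, then $\xi(G)\le2$.
\item If $\Gamma\le0$ on $\{U:z^\top Uz=0\}$ for some nonzero $z\in\R^2$, then $\xi(G)\le1$.
\item If $\Gamma\le0$ on $\bS^2$, then $\xi(G)\le0$.
\end{enumerate}
\end{lemma}
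\begin{proof}
Let
\[
J:=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad
P_1:=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad
P_2:=\begin{bmatrix}0&1\\1&0\end{bmatrix},
\]
and $\tau:=G(J)$. Thus $\pi(G_-)$ is $1$ if $\tau>0$ and $0$ otherwise. For $U\in\bS^2$ and $S\in\R^{2\times2}$ we have
\begin{align}
G(U)&=\Gamma(U)-\tau\det U,\label{id1}\\
\Gamma(SS^\top)&=G(SP_1S^\top)+G(SP_2S^\top).\label{id2}
\end{align}
It is enough to check these identities for $G=F\otimes F$. In that case $G(U)=\tr((FU)^2)$, $\Gamma(U)=(\tr FU)^2$ and $\tau=2\det F$, which gives \eqref{id1}. Identity \eqref{id2} becomes $(\tr F')^2=\tr((F'P_1)^2)+\tr((F'P_2)^2)$ for the symmetric matrix $F'=S^\top FS$, and follows by expansion. Below we use that every $U\in\bS^2$ with $\det U>0$ has the form $\pm SS^\top$ with $S$ invertible.

$(i)$ Suppose $\xi(G)=3$, so that $G_+$ is positive definite and $\tau\le0$. For $U\ne0$ we get $\Gamma(U)>0$, from \eqref{id1} if $\det U\le0$ and from \eqref{id2} if $\det U>0$.

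$(ii)$ On the plane $\{U:z^\top Uz=0\}$ we have $\det U\le0$. If $\tau\le0$, then $G\le0$ on this plane by \eqref{id1}, so $\pi(G_+)\le1$. If $\tau>0$, we still have $G\le0$ at a matrix of rank one in the plane. Then $\pi(G_+)\le2$ and $\pi(G_-)=1$.

$(iii)$ Let $\tau\le0$. If $\det U\le0$, then $G(U)\le0$ by \eqref{id1}. If $U=\pm SS^\top$, then \eqref{id1} and \eqref{id2} give
\[
G(U)=\Gamma(SP_1S^\top)+\Gamma(SP_2S^\top)+\tau\det U\le0 .
\]
So $\pi(G_+)=0$. Now let $\tau>0$, and suppose that $G_+$ is positive definite on a plane $\{U:\tr(FU)=0\}$, where $F\in\bS^2$. By \eqref{id1} this plane contains no matrix of rank one. Hence $F$ is definite, say $F=\pm(SS^\top)^{-1}$. The plane then contains $SP_1S^\top$ and $SP_2S^\top$, and \eqref{id2} gives $\Gamma(SS^\top)>0$, a contradiction. So $\pi(G_+)\le1=\pi(G_-)$.
\end{proof}

\begin{proposition}\label{ranktwo}
Let $H,B,N\in\bS^n$ with $\rank N\le2$, and let $\gamma\in\R$. If
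\[
\Phi:=H\otimes B+B\otimes H+\gamma\,N\otimes N
\]
is nonsingular, then $\xi(\Phi)\ge0$.
\end{proposition}
\begin{proof}
After a small perturbation we may assume that $\gamma\ne0$, that $B$ is invertible, and that $B^{-1}H$ has distinct eigenvalues $h_1,\dots,h_n\in\mathbb C$ with $h_i+h_j\ne0$ for all $i,j$. In particular $\re h_i\ne0$. Let $k$ be the number of $h_i$ with positive real part. Choose eigenvectors $v_i\in\mathbb C^n$ with $v_i^\top Bv_j=\delta_{ij}$. Then $\Phi_0:=H\otimes B+B\otimes H$ is invertible, and
\[
\Phi_0^{-1}=\sum_{i,j}\frac{v_iv_i^\top\otimes v_jv_j^\top}{h_i+h_j}.
\]

We first show that $\xi(\Phi_0)=k$. The real invariant subspaces of $B^{-1}H$ that belong to the right and left half-planes are orthogonal with respect to both $B$ and $H$. After a congruence we thus have $H=H_1\oplus H_2$ and $B=B_1\oplus B_2$, with blocks of orders $k$ and $n-k$. The form $\Phi_0(U)$ splits into three forms, one for each diagonal block of $U$ and one for the off-diagonal block. The last does not depend on $\sigma$. Move $H_1$ to $B_1$ and $H_2$ to $-B_2$ along line segments. The eigenvalues of $B_l^{-1}H_l$ stay in their half-plane, so each $H_l\otimes B_l+B_l\otimes H_l$ stays nonsingular. Now \eqref{basic} gives $\xi(\Phi_0)=k$.

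Write $N=ZN_0Z^\top$ with $Z\in\R^{n\times2}$ and $N_0\in\bS^2$ invertible. Put $\Psi:=\gamma N_0\otimes N_0$ and $z_i:=Z^\top v_i$. The two Schur complements of
\[
\begin{bmatrix}\Phi_0&Z\otimes Z\\(Z\otimes Z)^\top&-\Psi^{-1}\end{bmatrix}
\]
are $\Phi$ and $-G$, where
\[
G:=\gamma^{-1}N_0^{-1}\otimes N_0^{-1}+\sum_{i,j}\frac{z_iz_i^\top\otimes z_jz_j^\top}{h_i+h_j}.
\]
In particular $G$ is nonsingular. The map $Z\otimes Z$ preserves symmetry and skew-symmetry, so inertia is additive on each class of vectors separately. This gives $\xi(\Phi)+\xi(-\Psi^{-1})=\xi(\Phi_0)+\xi(-G)$, and by \eqref{basic},
\begin{equation}\label{xiPhi}
\xi(\Phi)=\begin{cases}k-\xi(G),&\gamma<0,\\ k+2-\xi(G),&\gamma>0.\end{cases}
\end{equation}

The matrix $G$ is real. By polarization it lies in the complex span, and hence in the real span, of $\{F\otimes F:F\in\bS^2\}$. So Lemma~\ref{two} applies, with
\[
\Gamma(U)=\gamma^{-1}\big(\tr(N_0^{-1}U)\big)^2+\sum_{i,j}\frac{(z_i^\top Uz_i)(z_j^\top Uz_j)}{h_i+h_j}.
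\]
By \eqref{cauchy}, the double sum is nonpositive on
\[
\mathcal L:=\{U\in\bS^2:\ z_i^\top Uz_i=0\text{ whenever }\re h_i>0\}.
\]
The conditions defining $\mathcal L$ are closed under conjugation, so $\mathcal L$ has real codimension at most $k$.

Let $\gamma<0$. Then $\Gamma\le0$ on $\mathcal L$, and we need $\xi(G)\le k$. For $k\ge3$ this is trivial. For $k=2$, $1$, $0$ it follows from parts $(i)$, $(ii)$, $(iii)$ of Lemma~\ref{two}, respectively. Here, when $k=1$, the eigenvalue in the right half-plane is real, so its vector $z_i$ is a scalar multiple of a real vector.

Let $\gamma>0$. Since $\xi(G)\le3$, by \eqref{xiPhi} only $k=0$ needs an argument. In that case $\Gamma\le0$ on the plane $\tr(N_0^{-1}U)=0$, and Lemma~\ref{two}$(i)$ gives $\xi(G)\le2$.
\end{proof}

\begin{corollary}\label{typeI}
If $B$ is of type (I), then $A,B$ have the interlacing property for every $A\in\bS^n$.
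\end{corollary}
\begin{proof}
Let $\rank(B-bI)\le2$. By continuity of eigenvalues we may assume $b\ne0$. Put $N:=I-b^{-1}B$ and $H:=A-tb^{-2}B-2tb^{-1}N$. Substituting $I=b^{-1}B+N$ gives
\[
C-2t\,I\otimes I=H\otimes B+B\otimes H-2t\,N\otimes N .
\]
Apply Proposition~\ref{ranktwo} and Lemma~\ref{count}.
\end{proof}

This yields a class of Lyapunov operators, of every order, for which the assertion of Byers and Nash holds in a stronger form.

\begin{corollary}
Let $M=\begin{bmatrix}M_1&K\\-K^\top&M_2\end{bmatrix}\in\R^{n\times n}$, where $M_1,M_2$ are symmetric and $M_2$ has order at most two. For every $i\le n(n-1)/2$, the $i$th largest singular value of $X\mapsto MX+XM^\top$ on $\bK^n$ is at most its $i$th largest singular value on $\bS^n$.
\end{corollary}
\begin{proof}
Let $B:=I\oplus(-I)$ be partitioned like $M$, and let $A:=BM\in\bS^n$. Then $B(MX+XM^\top)B=AXB+BXA$. So the singular values in question are the numbers $|\beta_i|$ and $|\lambda_i|$. By Corollary~\ref{typeI}, each interval $(t,\infty)$ or $(-\infty,-t)$ contains at least as many even eigenvalues as odd ones.
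\end{proof}

For types (II) and (III), we first remove the null space of $B$.

\begin{lemma}\label{kernel}
Let $A\in\bS^n$ and $B=\Diag(b_1,\dots,b_r,0,\dots,0)$. For all but finitely many $t$ there are $A_1,\dots,A_r\in\bS^r$, with $A_i=A_j$ whenever $b_i=b_j$, such that the pair
\begin{equation}\label{columns}
f(U):=\sum_{j=1}^ru_j^\top A_ju_j,\qquad U=[u_1\ \cdots\ u_r]=\sigma U^\top,
\end{equation}
is nonsingular and satisfies $\xi(q_t)\ge\xi(f)$.
\end{lemma}
\begin{proof}
Write $A=\begin{bmatrix}A'&P^\top\\P&A''\end{bmatrix}$, and write the variable of $q_t$ as $\begin{bmatrix}U&\sigma Z^\top\\Z&U_0\end{bmatrix}$. If $z_j$ is the $j$th column of $Z$, then
\[
q_t=\sum_{j=1}^r\Big(u_j^\top(b_jA'-tI)u_j+2b_jz_j^\top Pu_j+z_j^\top(b_jA''-2tI)z_j\Big)-t\|U_0\|^2 .
\]
Exclude the finitely many $t$ for which $q_t$ or some $b_jA''-2tI$ is singular, and complete the squares in the $z_j$. These squares have the same inertia for both values of $\sigma$. The term in $U_0$ contributes $0$ or $n-r$ to $\xi$. What remains is \eqref{columns} with $A_j=b_jA'-tI-b_j^2P^\top(b_jA''-2tI)^{-1}P$.
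\end{proof}

\begin{proposition}\label{typeII}
If $B$ is of type (II), then $A,B$ have the interlacing property for every $A\in\bS^n$.
\end{proposition}
\begin{proof}
By Lemmas~\ref{count} and~\ref{kernel}, it suffices to prove $\xi(f)\ge0$ for a nonsingular pair \eqref{columns} with $r\ge2$ and
\[
A_1=\dots=A_{r-1}=\begin{bmatrix}H&a\\a^\top&\alpha\end{bmatrix}.
\]
An orthogonal change of the first $r-1$ coordinates and a small perturbation allow us to take $H=\Diag(h_1,\dots,h_{r-1})$, with $h_i+h_j\ne0$ for all $i,j$. Let $k$ be the number of positive $h_i$.

Restrict $f$ to the matrices $U=\begin{bmatrix}Y&\sigma x\\x^\top&0\end{bmatrix}$. This does not change $f_-$ and cannot increase $\pi(f_+)$. We get
\[
f=\sum_{i,j}\big(h_iY_{ij}^2+2a_ix_jY_{ij}\big)+\rho(x),
\]
where $\rho$ does not depend on $\sigma$. Complete the squares in the entries of $Y$. The pivots $h_i+h_j$, $i<j$, occur for both values of $\sigma$. The pivots $h_i$ occur only for $\sigma=+1$, and $k$ of them are positive. The remaining forms in $x$ are
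\begin{align*}
\rho_+(x)&=\rho(x)-\sum_{i<j}\frac{(a_ix_j+a_jx_i)^2}{h_i+h_j}-\sum_i\frac{a_i^2x_i^2}{h_i},\\
\rho_-(x)&=\rho(x)-\sum_{i<j}\frac{(a_ix_j-a_jx_i)^2}{h_i+h_j}.
\end{align*}
Hence
\[
\rho_+(x)-\rho_-(x)=-2\sum_{i,j}\frac{(a_ix_i)(a_jx_j)}{h_i+h_j}.
\]
By \eqref{cauchy}, this is nonnegative on the subspace $\{x:x_i=0\text{ whenever }h_i>0\}$, which has codimension $k$. Thus $k+\pi(\rho_+)\ge\pi(\rho_-)$, as required.
\end{proof}

In the rank-two case, \cite{KT} turns a skew-symmetric matrix into a symmetric one by a fixed change of signs. For type (III) we use two reflections that depend on the matrix.

\begin{proposition}\label{typeIII}
If $B$ is of type (III), then $A,B$ have the interlacing property for every $A\in\bS^n$.
\end{proposition}
\begin{proof}
It suffices to prove $\xi(f)\ge0$ for \eqref{columns} with $r=4$, $A_1=A_2$ and $A_3=A_4$. The sum in \eqref{columns} makes sense for all $U\in\R^{4\times4}$, and
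\begin{equation}\label{inv}
f(UR)=f(U)\qquad\text{if }R=R_1\oplus R_2\text{ with }R_1,R_2\in O(2).
\end{equation}
Suppose that $k:=\pi(f_-)>\pi(f_+)$. Let $\mathcal L\subseteq\bK^4$ be a $k$-dimensional subspace on which $f$ is positive definite. Choose linear functionals $\ell_1,\dots,\ell_{k-1}$ on $\R^{4\times4}$ such that $f\le0$ at all of their common zeros in $\bS^4$.

Identify $\R^2$ with $\mathbb C$. For $u,v\in\mathbb C$, define $R=R_1\oplus R_2$ by
\[
R_1\zeta:=uv\bar\zeta,\qquad R_2\zeta:=\bar uv\bar\zeta .
\]
The matrix $R$ is real-bilinear in $(u,v)$. Its blocks are symmetric and traceless, and they are orthogonal when $|u|=|v|=1$.

For $W\in\bK^4$, the product $WR$ is symmetric exactly when $WR+RW=0$. The diagonal blocks of this equation always hold, since $J$ anticommutes with traceless symmetric matrices. Write the upper right block of $W$ as $X\zeta=z\zeta+w\bar\zeta$, where $z,w\in\mathbb C$ are real-linear in $W$. Then
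\[
(XR_2+R_1X)\zeta=2v\re(\bar uz)\,\bar\zeta+2u\re(\bar vw)\,\zeta .
\]
Consider the $k+1$ real equations
\begin{equation}\label{system}
\re(\bar uz)=0,\qquad\re(\bar vw)=0,\qquad\ell_i(WR)=0\quad(1\le i\le k-1).
\end{equation}
They are multilinear in $(W,u)$, in $(W,v)$ and in $(W,u,v)$, respectively. For $W\in\mathcal L$ they define a section of a sum of $k+1$ line bundles over $\R P^{k-1}\times\R P^1\times\R P^1$. The mod $2$ cohomology ring of this space is $\mathbb Z_2[h,x,y]/(h^k,x^2,y^2)$, and the top Stiefel-Whitney class of the bundle is
\[
(h+x)(h+y)(h+x+y)^{k-1}=\big(1+2(k-1)+(k-1)(k-2)\big)h^{k-1}xy .
\]
The coefficient is odd, so the class is nonzero. A real vector bundle with a nowhere vanishing section has zero top Stiefel-Whitney class \cite[Section~4]{MS}. Hence \eqref{system} has a solution with $W\in\mathcal L\setminus\{0\}$ and $|u|=|v|=1$. For this solution $WR$ is symmetric, so $f(WR)\le0<f(W)$. This contradicts \eqref{inv}.
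\end{proof}

\subsection{Cases where interlacing fails for some $A$}

Call $B\in\bS^n$ \emph{obstructed} if $\beta_1>\lambda_1$ for some $A\in\bS^n$. We show that every $B$ outside the three types is obstructed. The first lemma reduces this to matrices of order at most six.

\begin{lemma}\label{extend}
Let $B$ be obstructed, and let $c_1,\dots,c_m$ lie in the convex hull of its spectrum. Then $B\oplus\Diag(c_1,\dots,c_m)$ is obstructed.
\end{lemma}
\begin{proof}
Take $A$ with $\beta_1>\lambda_1$. All eigenvectors of $C$ for its largest eigenvalue $\beta_1$ are skew-symmetric. No matrix of rank one is skew-symmetric, so
\begin{equation}\label{product}
(v\otimes w)^\top C\,(v\otimes w)<\beta_1\qquad\text{for all unit vectors }v,w .
\end{equation}
Choose unit vectors $v_j$ with $v_j^\top Bv_j=c_j$, and put $a_j:=v_j^\top Av_j$. Passing to $A\oplus\Diag(a_1,\dots,a_m)$ and $B\oplus\Diag(c_1,\dots,c_m)$ keeps the old even and odd eigenvalues. The new ones are the eigenvalues of the matrices $c_jA+a_jB$ and the numbers $a_ic_j+a_jc_i$. Each of these is a value of the left side of \eqref{product}.
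\end{proof}

Call a pair of forms $f$ \emph{inverted} if $f_+$ is negative definite and $f_-$ takes a positive value. If $q_1$ is inverted, then $\lambda_1<2<\beta_1$, so $B$ is obstructed. Being inverted is an open condition, and it is preserved by invertible changes of variables. If both forms are negative definite in a group of variables, then maximizing over those variables does not affect whether the pair is inverted. Our basic example of an inverted pair is
\begin{equation}\label{model}
-s_1^2-s_2^2+2(1-\sigma)s_1s_2 .
\end{equation}

\begin{proposition}\label{four}
If $b_1,b_2,b_3,b_4$ are distinct, then $B=\Diag(b_1,b_2,b_3,b_4)$ is obstructed.
\end{proposition}
\begin{proof}
By Lemma~\ref{tie} in the appendix, after renumbering there are $a_1,\dots,a_4$ such that the numbers $\phi_{ij}:=a_ib_j+a_jb_i-2$, $i\le j$, satisfy $\phi_{12}=\phi_{34}=0$ and are negative otherwise. Let
\[
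A:=\Diag(a_1,\dots,a_4)+\varepsilon E+\varepsilon^2F,
\]
where $F$ is diagonal and both diagonal $2$-by-$2$ blocks of $E\in\bS^4$ are zero. In $q_1(U)$, substitute $U_{12}=s_1/\varepsilon$ and $U_{34}=s_2/\varepsilon$. As $\varepsilon\to0$, the pair $q_1$ tends to
\begin{multline*}
(F_{11}b_2+F_{22}b_1)s_1^2+(F_{33}b_4+F_{44}b_3)s_2^2\\
+\frac12\sum_i\phi_{ii}U_{ii}^2+\sum_{i\le2<j}\big(\phi_{ij}U_{ij}^2+2\ell_{ij}U_{ij}\big),
\end{multline*}
where
\begin{align*}
\ell_{13}&=b_1E_{23}s_1+\sigma b_3E_{14}s_2,&\ell_{14}&=b_1E_{24}s_1+b_4E_{13}s_2,\\
\ell_{24}&=\sigma b_2E_{14}s_1+b_4E_{23}s_2,&\ell_{23}&=\sigma(b_2E_{13}s_1+b_3E_{24}s_2).
\end{align*}
Maximizing over the remaining entries of $U$ replaces the two sums by $-\sum\ell_{ij}^2/\phi_{ij}$. In the resulting pair, the coefficient of $s_1s_2$ is
\[
-2\big(\kappa E_{13}E_{24}+\sigma\kappa'E_{14}E_{23}\big),\qquad
\kappa:=\frac{b_2b_3}{\phi_{23}}+\frac{b_1b_4}{\phi_{14}},\quad
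\kappa':=\frac{b_2b_4}{\phi_{24}}+\frac{b_1b_3}{\phi_{13}} .
\]
The identity
\[
b_2b_3\phi_{14}+b_1b_4\phi_{23}-b_3b_4\phi_{12}-b_1b_2\phi_{34}=2(b_1-b_3)(b_2-b_4)
\]
shows that $\kappa\ne0$. Exchanging the indices $3$ and $4$ shows that $\kappa'\ne0$. Choose $E$ with $\kappa E_{13}E_{24}=-1$ and $\kappa'E_{14}E_{23}=1$. The coefficients of $s_1^2$ and $s_2^2$ do not depend on $\sigma$, and we choose $F$ to make both equal to $-1$. We obtain \eqref{model}, so $q_1$ is inverted for small $\varepsilon>0$.
\end{proof}

In the remaining cases, $B$ has a multiple nonzero eigenvalue at one end of its spectrum, and we scale it to $1$. So let $B=I_p\oplus B'$, where $B'\in\bS^m$ is diagonal and $D:=I-B'$ is positive or negative definite. Let $c$ be the last diagonal entry of $B'$. Given $W\in\R^{m\times r}$ with orthonormal columns, put $\Pi:=I-WW^\top$. Fix $\eta>0$ so small that
\[
D\otimes D+\eta\,B'\otimes\Pi\qquad\text{and}\qquad\Lambda:=2(1-c)D+\eta(B'+c\Pi)
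\]
are positive definite, and put
\[
B_0:=W^\top B'W,\qquad\Theta:=W^\top B'\Lambda^{-1}B'W .
\]

\begin{lemma}\label{limit}
Let $H\in\bS^p$, $L\in\bS^r$, $K\in\R^{p\times r}$ and $g\in\R^p$. Assume that $g=0$ or that the last row of $W$ is zero. If the pair
\[
\psi(X):=\tr(X^\top HXB_0)+\tr(XLX^\top)+g^\top X\Theta X^\top g+\sigma\tr\big((KX^\top)^2\big)
\]
on $\R^{p\times r}$ is inverted, then $B$ is obstructed.
\end{lemma}
\begin{proof}
For $A:=2I-B+N$ and $U^\top=\sigma U$, we have
\[
q_1(U)=\tr(U^\top NUB)-\tr\big(U^\top(I-B)U(I-B)\big).
\]
For $\delta>0$, let $N$ be the symmetric matrix with blocks
\begin{gather*}
N_{11}:=-\delta I+\delta^2H,\qquad N_{12}:=\sqrt2\,\delta^{3/2}KW^\top+\delta\,ge_m^\top,\\
N_{22}:=\delta B'-\eta\Pi+\delta^2W(L-K^\top K)W^\top .
\end{gather*}
Change variables by
\[
U=\begin{bmatrix}\delta^{-1/2}Y&V\\\sigma V^\top&Z\end{bmatrix},\qquad V=\delta^{-1}XW^\top+X',\qquad X'=X'\Pi .
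\]
Then
\begin{align*}
q_1={}&\delta^{-1}\tr(Y^\top N_{11}Y)+2\sigma\delta^{-1/2}\tr(Y^\top N_{12}V^\top)\\
&+\tr(V^\top N_{11}VB')+\tr(VN_{22}V^\top)\\
&+2\tr(V^\top N_{12}ZB')+\tr(Z^\top N_{22}ZB')-\tr(Z^\top DZD).
\end{align*}
In the second line, the contributions of $-\delta I$ and $\delta B'$ cancel. Since $ge_m^\top W=0$, the limit as $\delta\to0$ is, line by line,
\begin{align*}
&-\|Y\|^2+2\sqrt2\,\sigma\tr(Y^\top KX^\top)\\
&+\tr(X^\top HXB_0)+\tr(XLX^\top)-\|KX^\top\|^2-\eta\|X'\|^2\\
&+2e_m^\top ZB'WX^\top g-\eta\tr(Z^\top\Pi ZB')-\tr(Z^\top DZD).
\end{align*}
This is negative definite in $(Y,X',Z)$. The maximum of the first line over $Y=\sigma Y^\top$ is $\|KX^\top\|^2+\sigma\tr((KX^\top)^2)$. The second line is largest at $X'=0$.

If $g=0$, the third line has maximum $0$. Otherwise $\Pi e_m=e_m$. Let $\zeta$ be $Z^\top e_m$ with its last entry replaced by zero. The third line is then
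\[
2\zeta^\top B'WX^\top g-\zeta^\top\Lambda\zeta
\]
plus a negative definite form in the other variables of $Z$. The vector $B'WX^\top g$ is orthogonal to $e_m$, which is an eigenvector of $\Lambda$. So the maximum is $g^\top X\Theta X^\top g$.

The three maxima add up to $\psi(X)$. Hence $q_1$ is inverted for small $\delta$.
\end{proof}

\begin{proposition}\label{small}
The following matrices are obstructed:
\begin{enumerate}[(i)]
\item $\Diag(1,1,b_1,b_2,c)$, where $b_1,b_2$ are distinct and nonzero, and $b_1,b_2,c$ are all smaller than $1$ or all larger than $1$;
\item $\Diag(1,1,b,b,0,b)$, where $b<1$ and $b\ne0$;
\item $\Diag(1,1,1,b,b,b)$, where $b\notin\{0,1\}$;
\item $\Diag(1,1,1,b,b,0)$, where $b<1$ and $b\ne0$.
\end{enumerate}
\end{proposition}
\begin{proof}
$(i)$, $(ii)$ Take $p=r=2$. Let $W:=[e_1\ \ e_2]$ in case $(i)$ and $W:=[e_1\ \ (e_2+e_3)/\sqrt2]$ in case $(ii)$. In both cases the last row of $W$ is zero, and $B_0=\Diag(\mu_1,\mu_2)$ and $\Theta=\Diag(\theta_1,\theta_2)$ are invertible diagonal matrices. In case $(i)$,
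\[
\mu_j/\theta_j=2(1-c)(b_j^{-1}-1)+\eta .
\]
In case $(ii)$, we have $\theta_j/\mu_j=b(\Lambda^{-1})_{jj}$. Inverting the block of $\Lambda$ in rows and columns $2,3$ gives
\[
\frac{\mu_2}{\theta_2}-\frac{\mu_1}{\theta_1}=\frac{2\eta(1-b)}{4(1-b)+\eta b}.
\]
So $\omega:=\theta_1/\mu_1-\theta_2/\mu_2\ne0$ in both cases.

Let $x_j$ and $k_j$ be the columns of $X$ and $K$, and put $H_j:=\mu_jH+\theta_jgg^\top+L_{jj}I$. Then
\[
\psi=x_1^\top H_1x_1+x_2^\top H_2x_2+2L_{12}\,x_1^\top x_2+\sigma\sum_{i,j}(x_i^\top k_j)(x_j^\top k_i).
\]
We can prescribe $H_1,H_2\in\bS^2$ arbitrarily. Indeed, every element of $\bS^2$ equals $\omega gg^\top$ plus a multiple of $I$ for some $g$. So we choose $g,L_{11},L_{22}$ to obtain the required $H_1/\mu_1-H_2/\mu_2$, and then solve for $H$.

Take $L_{12}:=1$, $k_1:=e_2$ and $k_2:=e_2-e_1$. Substitute
\[
x_1=s_1e_1+\varepsilon y_1e_2,\qquad x_2=s_2(e_1+e_2)+\varepsilon y_2e_2,
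\]
and choose $H_j$ so that $x_j^\top H_jx_j=-s_j^2-y_j^2$. As $\varepsilon\to0$, the pair $\psi$ tends to \eqref{model} minus $y_1^2+y_2^2$. So $\psi$ is inverted for small $\varepsilon>0$, and Lemma~\ref{limit} applies.

$(iii)$, $(iv)$ Take $p=r=3$, $W:=I$ and $g:=0$. With $R:=\Diag(\varepsilon^{-2},\varepsilon^{-4},\varepsilon^{-6})$, put
\[
H:=-\frac3{4b}R,\qquad L:=-\frac34R\,(2I-b^{-1}B'),\qquad K_{ij}:=\operatorname{sgn}(j-i)\,\varepsilon^{-(i+j)/2}.
\]
Substitute $X_{ij}=\varepsilon^{\max\{i,j\}}S_{ij}$ and let $\varepsilon\to0^+$. The first two terms of $\psi$ tend to
\[
-\frac32\sum_iS_{ii}^2-\sum_{i\ne j}c_{ij}S_{ij}^2,\qquad c_{ij}\in\{3/4,\,3/2\}.
\]
In $\tr((KX^\top)^2)=\sum K_{ij}X_{kj}K_{kl}X_{il}$, the term with indices $i,j,k,l$ carries the factor $\varepsilon^{(|k-j|+|i-l|)/2}$. Only the terms with $k=j$ and $l=i$ survive, and they add up to $-\sum_{i\ne j}S_{ii}S_{jj}$. Therefore $\psi$ tends to
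\[
\Big(\sigma-\frac32\Big)\sum_iS_{ii}^2-\sigma(\tr S)^2-\sum_{i\ne j}c_{ij}S_{ij}^2 .
\]
For $\sigma=+1$ this form is negative definite. For $\sigma=-1$ its value at $S=I$ is $3/2$. So $\psi$ is inverted for small $\varepsilon$, and Lemma~\ref{limit} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Section 2.1 shows that (c) implies (a), and (a) clearly implies (b). By inspection, (c) implies (d). Suppose now that (c) fails. We show that the spectrum of $B$ contains one of the lists in (d), that this list can be chosen to include the smallest and largest eigenvalues of $B$, and that the corresponding diagonal matrix is obstructed. Then (d) fails, and so does (b), by Lemma~\ref{extend}. We rescale as in Remark~\ref{wlog}.

If $B$ has at least four distinct eigenvalues, choose four that include the extreme ones and apply Proposition~\ref{four}. From now on $B$ has at most three distinct eigenvalues, and our list will include all of them.

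Suppose that $B$ has three distinct nonzero eigenvalues. Since $B$ is not of type (I), two of them are multiple. One of these two is an extreme eigenvalue. Scale it to $1$ and apply Proposition~\ref{small}$(i)$, with $b_1=c$ equal to the other one.

Otherwise, since $B$ is not of type (II), it has exactly two distinct nonzero eigenvalues, and both are multiple. Since $B$ is not of type (III), one of them has multiplicity at least three. If $B$ is invertible, so does the other, because $B$ is not of type (I). Then Proposition~\ref{small}$(iii)$ applies. If $B$ is singular, its spectrum contains $(a,a,a,b,b,0)$, and $a$ or $b$ is an extreme eigenvalue. Scale that one to $1$. The other then lies on the same side of $1$ as $0$, so Proposition~\ref{small}$(iv)$ or $(ii)$ applies.
\end{proof}

\section{Conclusion}

We determined all $B\in\bS^n$ for which the odd eigenvalues of $A\otimes B+B\otimes A$ interlace the even ones for every $A\in\bS^n$. The answer depends only on the multiplicities of the eigenvalues of $B$ and on which eigenvalue, if any, is zero. The signs and sizes of the nonzero eigenvalues play no role. Moreover, if the single inequality $\lambda_1\ge\beta_1$ holds for every $A$, then all the interlacing inequalities hold for every $A$.

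We have not treated the strong interlacing property of \cite{KT}, or pairs of skew-symmetric matrices. For the latter, \cite{KT} gives interlacing in rank two and a counterexample of order six. The constructions of Section 2.2 use symmetric perturbations, so the corresponding classification of $B\in\bK^n$ is left open.

\appendix
\section{}

\begin{lemma}\label{tie}
Let $b_1,\dots,b_4$ be distinct real numbers. There are $a_1,\dots,a_4\in\R$ and a partition of $\{1,2,3,4\}$ into two pairs such that $\phi_{ij}:=a_ib_j+a_jb_i-2$ is zero on these two pairs and negative for all other $i\le j$.
\end{lemma}
\begin{proof}
Changing all signs if necessary, we may assume that at least two of the $b_i$ are positive. For $b_i\ne0$, put $d_i:=1/b_i$ and $a_i:=d_i-u_ib_i$, with $u_i$ to be chosen. When $b_ib_j\ne0$,
\[
\phi_{ij}=b_ib_j\big((d_i-d_j)^2-u_i-u_j\big).
\]
So for these indices we need:
\begin{itemize}
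\item $u_i>0$;
\item $u_i+u_j=(d_i-d_j)^2$ on the chosen pairs;
\item for the other $i\ne j$, $u_i+u_j>(d_i-d_j)^2$ if $b_ib_j>0$, and $u_i+u_j<(d_i-d_j)^2$ if $b_ib_j<0$.
\end{itemize}
It is enough to have $u_i\ge0$ in the first condition. A zero $u_i$ can then be increased slightly, with the same decrease for its partner if the partner has $b_j\ne0$.

Suppose first that all $b_i$ are nonzero. Number them so that $d_1<d_2<d_3<d_4$, and let $x,y,z$ be the consecutive differences of the $d_i$. Choose $\nu$ with $\max\{0,y^2-2xz\}<2\nu<y^2$. Direct substitution shows that the following choices meet the conditions.
\[
\begin{array}{c|c|l}
\text{signs of the }b_i&\text{pairs}&(u_1,u_2,u_3,u_4)\\\hline
{+}\,{+}\,{+}\,{+}&\{1,4\},\{2,3\}&\big(x^2+2xy+xz,\ 0,\ y^2,\ (y+z)^2+xz\big)\\
{-}\,{+}\,{+}\,{+}&\{1,4\},\{2,3\}&\big(0,\ 0,\ y^2,\ (x+y+z)^2\big)\\
{-}\,{-}\,{+}\,{+}&\{1,3\},\{2,4\}&\big((x+y)^2-\nu,\ \nu,\ \nu,\ (y+z)^2-\nu\big)
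\end{array}
\]

Suppose next that $b_4=0$ and $b_1<b_2<b_3$, so that $b_2>0$. Use the pairs $\{1,2\}$ and $\{3,4\}$, and put $a_4:=2/b_3$. Then $\phi_{i4}=2b_i/b_3-2$ is zero for $i=3$ and negative otherwise. Put $u_1:=0$ and $u_2:=(d_1-d_2)^2$. If $b_1>0$, any sufficiently large $u_3$ meets the conditions. If $b_1<0$, then $d_1<0<d_3<d_2$, and $u_3:=0$ meets them.
\end{proof}

\end{document}
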